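# INCREASING THE CAPACITY OF A NETWORK IRREVERSIBLY: THE NESTED BUDGET PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Divisible capacity is added to the links of a single-source, single-sink network at linear cost, and can never be removed. We give a rule for spending a growing budget that attains, at every budget, at least 6/7 = 0.857… of the best possible increase in flow. No rule can guarantee more than √3/2 = 0.866… in all networks. The exact constant is left open; for two budgets it is 8/9.

If instead the price of flow rises through 1, …, T and the object is profit, the fraction that can be guaranteed is of exact order 1/log T.

---

**1. Introduction.** Money for enlarging a network usually arrives a little at a time, and what has been built stays built. How much flow must be sacrificed because each stage of construction has to contain the one before it?

Fulkerson [1] found optimal allocations for all budgets when the cost of added capacity is linear. His allocations need not be nested, since an augmenting path may run backward through a link that was enlarged earlier. In his model, with divisible capacity, we show that they can be blended into one nested family that always yields 6/7 of the optimal increase in flow. We also construct acyclic networks showing that no fraction above √3/2 can be guaranteed. The worst-case loss from irreversibility therefore lies between 13.39 and 14.29 percent. We have not closed this gap, except for two budgets, where the loss is exactly 1/9.

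Fulkerson reached his solution through a sequence of related problems, in which flow is sold at a price t = 1, …, T. The same allocations solve both kinds of problem, but under nesting the two behave differently: the fraction of optimal profit that can be guaranteed is only of order 1/log T.

Earlier work on nested solutions mostly concerns indivisible items. Hartline and Sharp [2] and Kalinowski, Matsypura and Savelsbergh [3] maximize flow summed over time. The worst ratio over all budgets is the criterion of Bernstein et al. [4]. For flows with indivisible links of unit cost and capacity, Disser et al. [5] showed that the best fraction is 1/2.

The closest guarantees are those for monotone submodular functions. There the greedy fraction 1 − 1/e [6] was recently raised to about 0.728 by Bienkowski et al. [7]. Maximum flow is not submodular in the links. However, the analysis in [7] rests on the value rising at least linearly while a target solution is being built, and concavity also provides this. Thus 0.728 appears to be the best figure that earlier methods offer for our problem. Building successive optimal solutions is an idea we take from [4, 7], and weighting them uniformly in the logarithm of the budget is an averaged form of randomized geometric scaling [8, 9]. Our rule adds a second weight, uniform in the logarithm of Fulkerson's price t.

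Section 2 formulates the problem, and Section 3 recalls what is needed from [1]. The rule is stated in Section 4 and illustrated in Section 5. Section 6 contains the theorems and their proofs.

**2. The Nested Budget Problem.** A directed network has source $P_0$ and sink $P_n$, joined by at least one chain. Link $P_iP_j$ has integer capacity $c_{ij}\ge0$, and further capacity costs an integer $a_{ij}>0$ per unit.

An *allocation* is a real vector $y=(y_{ij})\ge0$. Its *cost* is $a\cdot y$. Its *gain* $f(y)$ is the maximal flow value under capacities $c+y$, less that under $c$. By the max-flow min-cut theorem, $f$ is concave and nondecreasing, and $f(0)=0$. Put

$$V(b)=\max\{f(y): y\ge0,\ a\cdot y\le b\}.$$

A *plan* is a family of allocations $y(b)$, $b\ge0$, nondecreasing in every component, with $a\cdot y(b)\le b$. We seek the largest $\rho$ for which every network has a plan satisfying

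$$f(y(b))\ge\rho V(b)\qquad\text{for all } b. \tag{1}$$

A guarantee for the gain implies the same guarantee for the total flow. The networks used for our upper bounds carry no flow initially, so all our bounds on $\rho$ hold under either measure.

**3. The Related Problems.** Let $T$ be the least total of the $a_{ij}$ along a chain from source to sink. Up to an additive constant, related problem $t$ asks for the largest *profit*

$$\Pi(t)=\max_{y\ge0}\,[\,t f(y)-a\cdot y\,].$$

This is finite exactly when $t\le T$.

We use the following facts from [1, Theorems 1 and 2 and the Corollary]. The labeling algorithm gives optimal solutions $y^1,\dots,y^T$ of the related problems, with costs $0=b^1\le\dots\le b^T$. Interpolate linearly between them, and beyond $b^T$ add capacity uniformly along a certain chain of cost $T$. For each budget $g$ this gives an allocation $y^*(g)$ of cost $g$ and gain $V(g)$. With $b^{T+1}=\infty$, the right derivative of $V$ is

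$$V'(g)=1/t\qquad(b^t\le g<b^{t+1}). \tag{2}$$

Our allocations will have the form $\int y^*(g)\,d\nu(g)$ for a measure $\nu$. If $\nu'\le\nu$ has total mass at most 1, then monotonicity, concavity and $f(0)=0$ give

$$f\Big(\int y^*\,d\nu\Big)\ge\int V\,d\nu'. \tag{3}$$

Informally, we buy small multiples of the optimal allocation for a rising *target* $g$, and receive credit for the most recent unit of weight. If the target rises slowly, much of the weight earns no credit. If it rises quickly, money goes to large allocations that return little per unit of cost. The second danger is greatest when the slope of $V$ drops, so the target should pause there.

**4. The Algorithm.** Start with no added capacity, and carry out the following steps for $t=1,\dots,T$.

*Step A* (Moving target). Let $g$ run from $b^t$ to $b^{t+1}$. As it advances by $dg$, add to the network

$$\tfrac4{21}\,y^*(g)\,\frac{dg}{g}.$$

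*Step B* (Pause). If $t<T$, add the following allocation at a uniform rate:

$$\tfrac47\ln\!\Big(\frac{t+1}{t}\Big)\,y^{t+1}.$$

Define $y(b)$ as what has been added when the expenditure reaches $b$. Step A for $t=T$ continues indefinitely, so $y(b)$ is defined for every $b$.

Since $y^*$ is affine on each interval, Step A can be integrated in closed form. Beyond the labeling computation, the plan takes a bounded number of arithmetic operations and logarithms for each link and each $t$.

The proof uses an equivalent description. Let

$$m(g)=\tfrac4{21}\ln g-\tfrac47\ln V'(g),\qquad G(\xi)=\inf\{g>0:m(g)\ge\xi\}. \tag{4}$$

The function $m$ increases strictly from $-\infty$ to $+\infty$, and its jumps are the pauses. Thus

$$y(b)=\int_{-\infty}^{x}y^*(G(\xi))\,d\xi,\qquad\text{where } x \text{ is fixed by }\int_{-\infty}^{x}G(\xi)\,d\xi=b. \tag{5}$$

**5. An Example.** Take the familiar bridge network, with sink $P_3$.

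| Link | $P_0P_1$ | $P_2P_3$ | $P_1P_2$ | $P_0P_2$ | $P_1P_3$ |
|---|---|---|---|---|---|
| $c_{ij}$ | 1 | 1 | 0 | 0 | 0 |
| $a_{ij}$ | 3 | 3 | 2 | 3 | 3 |

Let $d$ add one unit to $P_1P_2$, and let $d'$ add one unit to each of $P_0P_2$ and $P_1P_3$. Then $d$ is optimal for budget 2, with gain 1, and $d'$ is optimal for budget 6, with gain 2. The slopes of $V$ are 1/2, 1/4 and 1/6.

The algorithm pauses at $g=2$ to buy $\frac47(\ln2)\,d$, and at $g=6$ to buy $\frac47(\ln\frac32)\,d'$. At $b=2$ it holds about $0.710d+0.097d'$, with gain 0.903. At $b=6$ its gain is about 1.763.

Now consider any plan, and suppose it has added $\alpha$ units to $P_1P_2$ by budget 2. The cut with source side $\{P_0,P_1\}$ gives

$$f(y(2))\le\alpha+\frac{2-2\alpha}{3}=\frac{2+\alpha}{3}.$$

The average of the cuts with source sides $\{P_0\}$ and $\{P_0,P_1,P_2\}$ gives

$$f(y(6))\le1+\frac{6-2\alpha}{6}=2-\frac\alpha3 .$$

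Adding these,

$$f(y(2))+f(y(6))\le\tfrac83=\tfrac89\,[V(2)+V(6)]. \tag{6}$$

**6. Theorems and Proofs.** We write $u^+=\max(u,0)$.

**Theorem 1.** *In every network of Section 2, the plan of Section 4 satisfies $f(y(b))\ge\frac67V(b)$ for all $b\ge0$.*

The proof rests on two inequalities. In them $\theta$ will be the ratio of a target to the present budget, and $s$ a rescaled slope of $V$. For $\theta,s>0$ put

$$\lambda=\tfrac{31}{60},\qquad z=\lambda+\ln s-\tfrac13\ln\theta,\qquad \varphi=s\min\!\big(\tfrac74,z^+\big)-z^+ .$$

When $s$ is a nonincreasing function of $\theta$, so is $z$. On an interval $J$ where $s$ has mean $\bar s$, we then have

$$\int_J (s-1)z\,d\theta\ \ge\ (\bar s-1)\int_J\big(\lambda+\ln\bar s-\tfrac13\ln\theta\big)\,d\theta. \tag{7}$$

To see this, apply Jensen's inequality to the convex function $(s-1)\ln s$, and Chebyshev's integral inequality to the nonincreasing functions $s-1$ and $-\ln\theta$.

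**Lemma 1.** *If $s$ is positive, bounded and nonincreasing on $(0,1]$, then*

$$\int_0^1\big(\varphi+\tfrac74-\tfrac32s\big)\,d\theta>0.0422 .$$

*Proof.* In the ranges $z<0$, $0<z<\frac74$ and $z>\frac74$, the derivative of the integrand with respect to $s$ is, respectively,

$$-\tfrac32,\qquad z-\tfrac12-\tfrac1s,\qquad \tfrac14-\tfrac1s .$$

None of these is positive when $s\le\frac45$. We may therefore replace $s$ by $\max(s,\frac45)$, after which $z>0$ on $(0,1]$. Let $q\in(0,1]$ be the supremum of the $\theta\le1$ at which $z\ge\frac74$.

On $(0,q)$ the integrand is $\frac s4-\ln s+\frac74-\lambda+\frac13\ln\theta$. Since $\frac s4-\ln s\ge1-\ln4$, this interval contributes at least

$$qA+\tfrac13q\ln q,\qquad A=1.9-\ln4=0.513705\ldots$$

This settles the case $q=1$.

If $q<1$, the integrand on $(q,1)$ is $(s-1)z+\frac74-\frac32s$. Apply (7), using $-\int_q^1\ln\theta\,d\theta=1-q+q\ln q$. The whole integral is then at least $I(q,\bar s)$, where

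$$I(q,u)=qA+(1-q)h(u)+\tfrac13uq\ln q,\qquad h(u)=(u-1)\ln u-0.65u+0.9 .$$

It remains to bound $I$. The function $h$ is convex, with $h'(u)=\ln u+0.35-1/u$, and

$$-0.03<h'(1.4)<0,\qquad \tfrac13<h'(1.75)<0.34 .$$

For fixed $q$, the minimum of $I$ occurs where $h'(u)=-q\ln q/[3(1-q)]$, a number in $(0,\frac13)$. So we may assume $1.4\le u\le1.75$.

Suppose first that $q\ge\frac12$. At $u=1.75$ the convex function $h(u)-u/3$ has value $-0.4011\ldots$ and derivative $0.0048\ldots$, so it exceeds $-0.41$ on our interval. Since $q\ln q\ge q-1$,

$$I\ge0.51q-0.41(1-q)\ge0.05 .$$

Next we show that $I$ is jointly convex on the rectangle $0<q\le\frac12$, $1.4\le u\le1.75$. Put $X=\sqrt{(1-q)/q}\ge1$. Then $0\le-\ln q=\ln(1+X^2)\le X$, so $|1+\ln q|\le X$. Both pure second derivatives of $I$ are positive, and

$$I_{qq}I_{uu}=\tfrac13\Big(1+\frac1u\Big)X^2\ge\tfrac{11}{21}X^2,\qquad |I_{qu}|=\Big|\tfrac13(1+\ln q)-h'(u)\Big|\le0.68X .$$

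As $0.68^2<\frac{11}{21}$, convexity follows.

Hence $I$ lies above its tangent plane at $(q,u)=(0.1738,\,1.531)$. At that point $\ln q=-1.749850\ldots$ and $\ln u=0.425921\ldots$, which give

$$I=0.04232\ldots,\qquad |I_q|<10^{-4},\qquad |I_u|<10^{-4}.$$

Throughout the rectangle, therefore, $I>0.04232-(0.33+0.22)10^{-4}>0.0422$. ∎

**Lemma 2.** *If $s$ is positive and nonincreasing on $[1,\infty)$, and $z\le\frac74$ there, then*

$$\int_1^\infty\varphi\,d\theta>-0.0422 .$$

*Proof.* Let $J$ be the bounded interval on which $z>0$; we may assume it has positive length. We have $\varphi=(s-1)z$ on $J$ and $\varphi=0$ elsewhere, so (7) applies.

By concavity of the logarithm, the integral on the right of (7) is at least $\int_Jz\,d\theta>0$. This proves the lemma when $\bar s\ge1$, and also shows that $\ln\bar s>-\lambda$.

In the remaining case write $\bar s=e^{-u}$ with $0<u<\lambda$, and put $w=3(\lambda-u)$. The integral on the right of (7) is at most

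$$\tfrac13\int_1^\infty(w-\ln\theta)^+d\theta=\tfrac13(e^w-1-w).$$

Consequently

$$-\int_1^\infty\varphi\,d\theta\le E(u):=\tfrac13(1-e^{-u})(e^w-1-w).$$

Both factors in parentheses are log-concave in $u$; for the second, this amounts to $e^w(1-w)\le1$. At $u=0.1425$ we have $e^u=1.153153\ldots$ and $e^w=3.072525\ldots$, which give

$$E<0.04206,\qquad -0.016<(\ln E)'<0 .$$

The tangent to $\ln E$ at this point shows that $E(u)<0.04206\,e^{0.016\cdot0.1425}<0.0422$ on $(0,\lambda)$. ∎

*Proof of Theorem 1.* Fix $b>0$, and let $x$ be as in (5). The set of $\xi\le x$ with $G(\xi)>g$ is an interval of length $(x-m(g))^+$ ending at $x$. Therefore

$$b=\int_0^\infty(x-m(g))^+\,dg, \tag{8}$$

and, by (3),

$$f(y(b))\ge\int_{x-1}^xV(G(\xi))\,d\xi=\int_0^\infty V'(g)\min\!\big(1,(x-m(g))^+\big)\,dg. \tag{9}$$

Define $\sigma>0$ by $\ln\sigma=\lambda+\frac13\ln b-\frac74x$, and set $s(\theta)=V'(b\theta)/\sigma$. By (2), this function is positive, bounded and nonincreasing. By (4), $x-m(b\theta)=\frac47z$. Hence (8) reads

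$$\int_0^\infty z^+\,d\theta=\tfrac74 .$$

Because $z$ is nonincreasing, this forces $z\le\frac74$ for $\theta\ge1$, so both lemmas apply. When we add them, the terms $\frac74$ and $-\int z^+$ cancel, leaving

$$\int_0^\infty s\min\!\big(\tfrac74,z^+\big)\,d\theta>\tfrac32\int_0^1s\,d\theta .$$

Multiply by $\frac47b\sigma$. The left side becomes the last integral in (9), and the right side becomes $\frac67V(b)$. ∎

For the upper bounds we need networks in which (3) is essentially the best that can be done. Let $v_1,\dots,v_k$, $\beta_1,\dots,\beta_k$, $W$ and $L$ be positive integers, and put $D=\max v_j$ and $M=W+D$. Take nodes $Q_i,R_i$ for $1\le i\le M$. Read $R_i$ as the source when $i\le0$, and $Q_i$ as the sink when $i>M$. There are two kinds of link:

- *central links* $Q_iR_i$, for $1\le i\le M$, of capacity 1 and unit cost $L$;
- *links of class $j$*, namely $R_iQ_{i+v_j}$ for $1-v_j\le i\le M$, of capacity 0 and unit cost $\beta_j$.

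This network is acyclic and carries no flow initially. Parallel links occur only at the source and sink and have capacity 0, so one may discard all but the cheapest without changing the problem.

**Lemma 3.** *In this network, a gain of $v_j$ can be bought for at most $(W+2D)\beta_j$. If an allocation $y$ adds a total of $Wp_j$ to class $j$ and $Wp_0$ to the central links, then for every integer $\mu$ with $0\le\mu\le D$,*

$$f(y)\le\mu(1+p_0)+\sum_{j=1}^k(v_j-\mu)^+p_j. \tag{10}$$

*Proof.* Add one unit to each of the $M+v_j$ links of class $j$. This opens $v_j$ link-disjoint chains, one for each residue of $i$ modulo $v_j$.

For $\ell=0,\dots,W-1$, consider the cut whose source side consists of the $R_i$ with $i\le\ell$ and the $Q_i$ with $i\le\ell+\mu$. Exactly $\mu$ central links leave it, and each central link leaves at most $\mu$ of these cuts. The link $R_iQ_{i+v_j}$ leaves it only if $i\le\ell<i+v_j-\mu$, which happens for at most $(v_j-\mu)^+$ values of $\ell$. Averaging the $W$ cut capacities gives (10). ∎

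**Theorem 2.** *For every $\rho>\sqrt3/2$ there is an acyclic network in which no plan satisfies (1).*

*Proof.* Fix a rational $r>1$ and an integer $k$. Choose $K>0$ so that

$$v_j=Kr^j,\qquad\beta_j=K(r+2)^j\qquad(0\le j\le k)$$

are integers. Build the network with classes $1,\dots,k$ and $L=W$. We shall let $W\to\infty$, and write $\eta=1+2D/W$.

At budget $W\eta\beta_l$ the optimal gain is at least $v_l$. Let $f_l$ be the gain of a given plan at this budget, and let $p_j^l$ be its totals as in Lemma 3. The budget constraint gives

$$S_l:=\sum_{j=1}^k\beta_jp_j^l\le\eta\beta_l,\qquad p_0^l\le\eta\beta_l/W .$$

Taking $\mu=v_{l-1}$ in (10), we obtain, uniformly over plans,

$$\frac{f_l}{v_l}\le\frac1r+\sum_{j\ge l}\Big(r^{j-l}-\frac1r\Big)p_j^l+o(1). \tag{11}$$

Sum (11) over $l=1,\dots,k$. Write each $p_j^l$ as a sum of the nonnegative increments $p_j^i-p_j^{i-1}$, with $p_j^0=0$. An increment with $i>j$ contributes nothing. One with $i\le j$ has coefficient $H_{j-i}$, where

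$$H_N=\sum_{\ell=0}^N\Big(r^\ell-\frac1r\Big)\le\Big(1-\frac1r\Big)(r+2)^N .$$

This bound is an equality for $N=0$. It follows in general by induction, because

$$r^{N+1}-\frac1r=\Big(1-\frac1r\Big)(1+r+\dots+r^{N+1})\le\Big(1-\frac1r\Big)(r+1)(r+2)^N .$$

Thus $H_{j-i}\le(1-1/r)\beta_j/\beta_i$. With $S_0=0$, we get

$$\sum_{l=1}^k\frac{f_l}{v_l}\le\frac kr+\Big(1-\frac1r\Big)\sum_{i=1}^k\frac{S_i-S_{i-1}}{\beta_i}+o(1).$$

Summation by parts bounds the last sum by $\eta\,[1+(k-1)(1-\frac1{r+2})]$. Hence

$$\min_l\frac{f_l}{v_l}\le1-\frac{r-1}{r(r+2)}+\frac1k+o(1).$$

At $r=1+\sqrt3$, the first two terms add up to $\sqrt3/2$. Choose a rational $r$ near this value, then $k$ large, then $W$ large. ∎

**Theorem 3.** *For any network of Section 2 and any two budgets, there are nested allocations within these budgets that attain $8/9$ of both optimal gains. The constant cannot be increased.*

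*Proof.* The second statement follows from (6). For the first, we may assume the budgets are positive and distinct. Choose units so that they are 1 and $B>1$, with optimal gains 1 and $r$. Then $1<r\le B$. For $0\le\alpha\le1$, the allocations

$$\alpha y^*(1)+\frac{1-\alpha}{B}\,y^*(B),\qquad \alpha y^*(1)+\Big(1-\frac\alpha B\Big)y^*(B)$$

are nested, and cost 1 and $B$.

Apply (3), counting only weight $\alpha/B$ of $y^*(1)$ in the second allocation. The relative shortfalls are at most

$$\frac{(1-\alpha)(B-r)}{B}\qquad\text{and}\qquad\frac{\alpha(r-1)}{rB}.$$

If $r=B$, take $\alpha=0$. Otherwise choose $\alpha$ to give them a common value $\varepsilon$. Then

$$\frac1\varepsilon=\frac B{B-r}+\frac B{r-1}+\frac B1\ge9,$$

since the three denominators are positive and sum to $B$. ∎

We conclude with nested solutions of the related problems.

**Theorem 4.** (a) *Every network of Section 2 with $T\ge2$ has allocations $\bar y^1\le\dots\le\bar y^T$ such that*

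$$t f(\bar y^t)-a\cdot\bar y^t\ge\frac{1-1/T}{2\ln T}\,\Pi(t)\qquad(t=1,\dots,T).$$

(b) *For each $k\ge1$ there is an acyclic network with $T\le2^{3k+8}$ in which no nested sequence earns $\gamma\Pi(t)$ at every $t=1,\dots,T$ for any $\gamma>16/k$.*

*Proof.* (a) Let $C$ be the inverse function of $V$. Put $w_t=V(b^t)$ and $\Lambda=2\ln T$, and define

$$\bar y^t=\frac1\Lambda\int_0^{w_t}y^*(C(v))\,\frac{dv}v .$$

These allocations are nested. Since $C(v)/v$ is nondecreasing, $a\cdot\bar y^t\le b^t/\Lambda$. Applying (3) to the range $w_t/T^2\le v\le w_t$ gives $f(\bar y^t)\ge(1-T^{-2})w_t/\Lambda$.

By (2), $b^t\le(t-1)w_t$, so $\Pi(t)=tw_t-b^t\ge w_t$. The profit of $\bar y^t$ is therefore at least

$$\frac{\Pi(t)-tw_t/T^2}{\Lambda}\ge\frac{(1-1/T)\,\Pi(t)}{\Lambda}.$$

(b) Use the network of Lemma 3 with

$$K=2^{k+1},\quad v_j=2^j,\quad\beta_j=2^j(K+j-1),\quad L=K+k,\quad W=4DL .$$

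Consider the prices $t_l=W(K+l)$ for $l=1,\dots,k$. Buying class $l$ shows that

$$\Pi(t_l)\ge2^l\,[W-2D(K+l-1)]\ge2^{l-1}W .$$

Now apply (10) with $\mu=0$ and with $\mu=1$. In the second case use $K+l\le L$ and $2^j(l-j+1)\le2^l\le K/2$. The profit of any allocation at price $t_l$ is then at most each of

$$W\sum_{j=1}^l2^j(l-j+1)\,p_j\qquad\text{and}\qquad W(K+l)\Big(1-\frac12\sum_{j=1}^kp_j\Big). \tag{12}$$

The second bound shows that $\Pi(t_k)$ is finite, so $t_k\le T$. A chain through class 1 gives $T\le(M+2)(\beta_1+L)\le2^{3k+8}$.

Suppose a nested sequence earns the fraction $\gamma>0$ at every price, and let $p_j$ be its totals at price $t_k$. Its profit there is positive, so the second bound in (12) gives $\sum_{j\ge1}p_j\le2$. Its earlier totals are no larger, so the first bound gives

$$\frac\gamma2\le\sum_{j=1}^l2^{j-l}(l-j+1)\,p_j\qquad(l=1,\dots,k).$$

Sum over $l$, using $\sum_{i\ge0}(i+1)2^{-i}=4$. This yields $k\gamma/2\le8$. ∎

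The proof of Theorem 1 uses only the concavity and monotonicity of $f$ and the increasing polygonal form of $V$. We conjecture that the constant $\sqrt3/2$ of Theorem 2 can always be attained.
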